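# Convexity at Zero Temperature: Regularization-Free Gradient Descent for Logistic Low-Rank Models with Arbitrarily Strong Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for factorized gradient descent in logistic low-rank models rest on the smallest entrywise curvature of the loss. This curvature is exponentially small in the signal strength $\lambda$, so the guarantees exclude strong signals and exact signs. We remove the curvature requirement for random latent vectors of fixed dimension $r\ge3$ whose directions have continuous positive densities. From a start of constant accuracy and with a constant step size, the unmodified iteration lowers its own temperature, and all latent directions are accurate to order $t^{-1/2}+\lambda^{-1}$ after $t$ steps. With $N$ rows and columns in total and $d$ observations per row, exact signs give error $N^\varepsilon/d$. For $\lambda\le dN^{-\varepsilon}$, the iterates converge linearly and reach the minimax row-wise error $\sqrt{\log N/(\lambda d)}$ in $O(\lambda^2\log N)$ steps. The proof identifies two convex problems on different time scales: a quadratic for the directions, and a mirror flow for the lengths.

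## 1 Introduction

Binary matrices with low-dimensional latent structure occur in item response theory, recommendation and network embedding. They are often close to deterministic, and logistic factorizations are used in practice even to reproduce a graph exactly [2].

In this paper, we consider latent vectors $u_1^*,\dots,u_n^*,v_1^*,\dots,v_q^*\in\mathbb R^r$ and conditionally independent responses
$$Y_{ij}\sim\mathrm{Bernoulli}\{\sigma(X^*_{ij})\},\qquad X^*_{ij}=\lambda\,u_i^{*\top}v_j^*,\qquad \sigma(x)=(1+e^{-x})^{-1}.$$
The case $\lambda=\infty$ means $Y_{ij}=1\{u_i^{*\top}v_j^*>0\}$. Entries are observed independently with probability $p$, as recorded by $\Omega_{ij}\in\{0,1\}$. With $\mathcal L(X)=p^{-1}\sum_{ij}\Omega_{ij}\{\log(1+e^{X_{ij}})-Y_{ij}X_{ij}\}$, the algorithm is
$$U^{t+1}=U^t-\frac\eta q\nabla_U\mathcal L(U^tV^{t\top}),\qquad V^{t+1}=V^t-\frac\eta n\nabla_V\mathcal L(U^tV^{t\top}).\tag{1}$$

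Cui and Xu [4] analyze (1) through a benign regularizer, which exposes local strong convexity without changing the iterates. For logits in $[-M_1,M_2]$, their curvature ratio is $e^{-M_1-M_2}/4$, which here is $e^{-\Theta(\lambda)}$. This ratio governs their basin, contraction rate and statistical error. Huang and Gu [8] give an initializer and row-wise inference for vanilla gradient descent, and their conditions also involve the smallest derivative of the link. The same loss appears for constrained estimators [5, 12]. These guarantees become empty once $\lambda$ exceeds a multiple of $\log(n+q)$.

When one factor is known, strong signals make directions easier to estimate [7], and gradient descent has been studied in that convex setting [3]. When both are unknown, fast generalization bounds hold for any low-rank fit to the signs [15], but they do not produce a fit. Margin theory for homogeneous models [11] begins after the data have been separated. To our knowledge, no earlier analysis of (1) covers polynomially large $\lambda$ or exact signs.

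We make three contributions.

1. We prove that (1) anneals by itself. The admissible initial error and the step size are constants, uniformly in $\lambda$. The start may depend arbitrarily on the data, and no leave-one-out initializers are needed.
2. We prove linear convergence in $O(\lambda^2\log N)$ steps to an estimator with minimax row-wise error. A stopping time that does not involve $\lambda$ is optimal up to an arbitrarily small power of $N$ for all large $\lambda$, including $\lambda=\infty$.
3. We identify the convexity that survives when curvature vanishes. Nearly orthogonal pairs form a rigid framework, which fixes the directions. The lengths follow a mirror flow on a convex function, although matrix factorization is not a mirror flow in general [10].

Section 2 treats exact signs, Section 3 treats noise, and Section 4 concludes. All proofs are in the appendices.

**Notation.** Put $N=n+q$, $L=\log N$, $d=p(n\wedge q)$, $\gamma=\pi^2/6$ and $\operatorname{dir}(x)=x/\|x\|$. A *vertex* $k$ is a row or a column. Its true vector is $x_k$, its iterate is $u_k$, and $W=(u_k)$. The projection onto $x_k^\perp$ is $P_k$. For $A\in GL(r)$, the triple $(n_k,\mathbf e_k,A_k)$ is $(n,1,A)$ for rows and $(q,-1,A^{-\top})$ for columns.

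Arrays carry the inner product $\langle a,b\rangle=\sum_kn_k^{-1}a_k^\top b_k$, its norm $\|\cdot\|_2$, and the norm $\|a\|_\infty=\max_k\|a_k\|$. We write $|a|=(\|a_k\|)_k$. Gradients refer to this inner product, so (1) reads $W^{t+1}=W^t-\eta\nabla F(W^t)$ with $F=\mathcal L/(nq)$. Directional error is
$$\operatorname{dist}_\infty(W)=\inf_{A\in GL(r)}\max_k\|\operatorname{dir}(A_k^{-1}u_k)-\operatorname{dir}(x_k)\|.$$

## 2 Optimization without Noise

**Assumption 1.** The rank $r\ge3$ and an exponent $\varepsilon>0$ are fixed, and $d\ge N^{2\varepsilon}$. The vectors $u_i^*\sim\mu$ and $v_j^*\sim\nu$ are independent. In polar coordinates $x=sw$, each of the fixed laws $\mu,\nu$ has the form $f(sw)\,m(ds)\,dw$. Here $dw$ is uniform on the sphere, $m$ is a probability measure with compact support in $(0,\infty)$, and $f$ is continuous and positive.

For $\lambda=\infty$ only directions matter, so all nondegenerate Gaussian laws are covered. Let $\mathcal X$ be the disjoint union of the two supports, with measure $\mu\oplus\nu$. We define $\mathbf e$ and $A_x$ on $\mathcal X$ as for vertices.

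### 2.1 A Warm-up at Low Temperature

Fix a scale $S$, put $h=1/S$, and choose an alignment $A$. We use the coordinates
$$u_k=\sqrt S\,e^{\rho_k}A_k(x_k+ha_k),\qquad a_k\perp x_k.\tag{2}$$
With $\xi_{kl}=x_k^\top x_l/h$, the fitted logit is
$$u_k^\top u_l=e^{\rho_k+\rho_l}\big(\xi_{kl}+a_k^\top x_l+a_l^\top x_k+h\,a_k^\top a_l\big).\tag{3}$$
Thus $\mathcal E(a,\rho)=F/h$ does not depend on $A$. For small $h$, only nearly orthogonal pairs contribute to it. Let $\Pi(dx,dx')=\delta(x^\top x')\mu(dx)\nu(dx')$ be their limiting measure, where $\delta(\cdot)$ is the Dirac mass. Differentiating twice in $\Delta$ verifies
$$\int_{\mathbb R}\log\big(1+e^{-\operatorname{sign}(\xi)e^z(\xi+\Delta)}\big)d\xi=\gamma e^{-z}+\tfrac12e^z\Delta^2.$$
This suggests that the loss is a weighted least-squares problem in $a$. The next lemma shows that its only flat directions are changes of alignment.

**Lemma 1 (Rigidity).** On square-integrable fields with $a(x)\perp x$, the form $\int\{a(x)^\top x'+a(x')^\top x\}^2d\Pi$ has a null space of dimension $r^2-1$ and a positive spectral gap above it. The form $\int\{\rho(x)+\rho(x')\}^2d\Pi$ has null space $\mathbb R\mathbf e$ and a positive gap.

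The squared lengths $y_k=\|u_k\|^2/S$ move more slowly. Since (1) nearly conserves balance [6], the lengths determine the alignment. For positive $y\in C(\mathcal X)$, define
$$\Phi(y)=\frac12\int(y\log y-y)-\min_{|\det A|=1}\int y(x)\log\|A_xx\|.$$
This function is convex, being an entropy plus a maximum of linear functions. The inner problem is a two-sided form of Tyler's scatter problem [16]. Let $A(y)$ be its positive definite minimizer. The slow dynamics will be the rescaled mirror flow
$$\dot y=-2\nabla G_\theta(\rho)-2(1-\theta)y,\qquad \rho=\nabla\Phi(y),\qquad\dot\theta=4\theta(1-\theta),\tag{4}$$
where $\nabla\Phi(y)(x)=\frac12\log y(x)-\log\|A(y)_xx\|$ and
$$G_\theta(\rho)=\int(e^{-z}+\theta e^z)\,d\Pi,\qquad z=\rho(x)+\rho(x').$$
The variable $\theta$ represents $S^2/\lambda^2$, and vanishes for exact signs.

**Lemma 2 (Slow flow).** Let $\log y(0)$ range over a bounded set of Lipschitz functions, and let $\theta(0)\in[0,1]$. Then (4) has a global solution, and the following hold uniformly.

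(a) $A(y)^{\pm1}$ and $\log y$ are bounded, and the functions $y(\tau)$ are equicontinuous.

(b) For every $\kappa>0$, $\int_{\tau_1}^{\tau_2}\|\dot y\|_\infty\le\kappa(\tau_2-\tau_1)+C_\kappa$.

(c) For every $\kappa>0$, $\rho(\tau)$ is uniformly within $\kappa$ of a multiple of $\mathbf e$ once $\int_0^\tau\theta\ge C_\kappa$.

### 2.2 Exact Signs

**Assumption 2.** The start satisfies $n^{-1}U^{0\top}U^0=q^{-1}V^{0\top}V^0$. For some $A$ with $|\det A|=1$ and $\|A\|\le B$, and some $B$-Lipschitz $\rho_0:\mathcal X\to[-B,B]$,
$$\max_k\big\|S_0^{-1/2}u_k^0-e^{\rho_0(x_k)}A_kx_k\big\|\le\delta_0.$$

The start needs no information about the true lengths. Examples 1 and 2 construct such starts.

**Theorem 1 (Noiseless).** Suppose Assumption 1 holds, $\lambda=\infty$, and $B$ is fixed. There are positive constants $S_0,\delta_0,\eta_0,c,C$, depending only on $(\mu,\nu,\varepsilon,B)$, such that the following holds for large $N$ with probability at least $1-N^{-c}$. For every start satisfying Assumption 2, every $\eta\le\eta_0$, and every $t$ with $S_t:=(S_0^2+4\gamma\eta t)^{1/2}\le dN^{-\varepsilon}$,
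$$\operatorname{dist}_\infty(W^t)\le C/S_t,\qquad cS_t\le\|u_k^t\|^2\le CS_t\quad\text{for all }k.\tag{5}$$
Moreover, every entry with $|u_i^{*\top}v_j^*|>C/S_t$, observed or not, receives the correct sign.

The error reaches order $N^\varepsilon/d$, while Proposition 1 below gives a lower bound of order $1/d$. The step size can stay constant because the squared lengths grow like $S_t$ while the fraction of informative entries falls like $1/S_t$.

## 3 Optimization under Noise

For finite $\lambda\ge S_0$, put
$$S_t^2=\lambda^2-(\lambda^2-S_0^2)e^{-4\gamma\eta t/\lambda^2},$$
so that $S_t\asymp\lambda\wedge\sqrt{1+\eta t}$.

**Theorem 2 (Noisy).** Suppose Assumption 1 holds. The constants in Theorem 1 can be chosen so that, for each $\lambda\ge S_0$, the following hold with probability at least $1-N^{-c}$, for every start satisfying Assumption 2 and every $\eta\le\eta_0$.

***Annealing.*** The bounds (5) hold whenever $S_t\le dN^{-\varepsilon}$.

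***$\ell_\infty$-error contraction.*** If $\lambda\le dN^{-\varepsilon}$, then $W^t$ converges to a local minimizer of $F$. For $t\ge t_1:=C\lambda^2/\eta$, put
$$\zeta_t=\sqrt N\,(1-c\eta/\lambda^2)^{t-t_1}+\sqrt{\lambda L/d}.$$
Then, for all $i,j$,
$$\operatorname{dist}_\infty(W^t)\le C\zeta_t/\lambda,\qquad |(U^tV^{t\top})_{ij}-X^*_{ij}|\le C\zeta_t(1+|X^*_{ij}|).\tag{6}$$

Thus $O(\lambda^2L/\eta)$ steps give directional error $C\sqrt{L/(\lambda d)}$. By (5), order $\lambda^2/\eta$ steps are needed just to reach the scale of $X^*$.

**Corollary 1.** In the setting of Theorems 1 and 2, stop at $T=\lfloor(dN^{-\varepsilon})^2/(8\gamma\eta)\rfloor$. For every $\lambda\in[S_0,\infty]$,
$$\operatorname{dist}_\infty(W^T)\le C\sqrt{\frac L{\lambda d}}+\frac{CN^\varepsilon\sqrt L}d.$$

Indeed, (6) gives this when $\lambda\le cdN^{-\varepsilon}/\sqrt L$, and (5) gives it otherwise.

**Proposition 1 (Lower bound).** Let $\mu,\nu$ be uniform on the unit sphere. For large $N$, every estimator has, with probability at least $1/2$, $\operatorname{dist}_\infty\ge c\sqrt{L/(\lambda d)}$ if $1\le\lambda\le d/L$, and $\operatorname{dist}_\infty\ge c/d$ if $\lambda>d/L$.

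We finish with two initializers. Both succeed with probability at least $1-N^{-c}$ when $\lambda$ exceeds a constant.

**Example 1.** Let $\mu,\nu$ be uniform on the unit sphere. Take the top $r$ left and right singular vectors of $\Omega\circ(2Y-1)$, multiplied by $\sqrt{S_0n/r}$ and $\sqrt{S_0q/r}$. They satisfy Assumption 2. This covers the signs of a product of standard Gaussian factors.

**Example 2.** Let $\mu,\nu$ be any laws in Assumption 1, with known upper and lower bounds on the densities of their directions. A truncated SVD, a search over a list of constant size, and one pass over the vertices produce a start satisfying Assumption 2.

## 4 Conclusion

In these models, gradient descent is governed by the rigidity of the decision boundary, and the exponential dependence on signal strength can be removed. The results require fixed rank and random latent directions with full support, and the constants are not explicit. The factor $N^\varepsilon$ at the lowest temperatures, the behavior after $S_t$ passes $dN^{-\varepsilon}$, and random initialization remain open here.

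## References

[1] E. Artin. *Geometric Algebra*. Interscience, 1957.

[2] S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. NeurIPS, 2020.

[3] J. Chen and A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683.

[4] C. Cui and G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

[5] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Information and Inference*, 2014.

[6] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.

[7] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. COLT, 2024.

[8] C. Huang and Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

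[9] C. Müller. *Spherical Harmonics*. Springer, 1966.

[10] Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.

[11] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[12] Z. Ma, Z. Ma and H. Yuan. Universal latent space model fitting for large networks with edge covariates. *JMLR*, 2020.

[13] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[14] M. Rudelson and R. Vershynin. Sampling from large matrices. *J. ACM*, 2007.

[15] N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NeurIPS, 2004.

[16] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

## A Proofs of the Main Results

We compare the iterates with a solution of (4), first in $\ell_2$ and then in $\ell_\infty$. Constants $c,C$ do not depend on the small radius $\delta$ chosen below. Empirical averages over any fixed bounded equicontinuous family converge uniformly, by a finite net and Hoeffding's inequality. We use this throughout.

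### A.1 Preliminaries

Let $\mathcal P$ consist of $0$ and all profiles $\rho(\tau)$ in Lemma 2, for the initial data $y=e^{2\rho_0}\|A_xx\|^2$ allowed by Assumption 2. This family is bounded and equicontinuous. Put $h_*=\lambda^{-1}\vee N^\varepsilon/d$. For a small constant $c_1$, define
$$\omega_{kl}=e^{-c_1|\xi_{kl}|}+(1+|\xi_{kl}|)\,1\{Y_{kl}\ne1\{\xi_{kl}>0\}\},\qquad(\mathcal A_hz)_k=\sum_l\frac{\Omega_{kl}\omega_{kl}}{ph\,n_l}z_l.$$
The sum runs over the opposite side. The conditional mean of $\Omega\omega/(ph)$ is at most $C\beta_h$, where
$$\beta_h(x,x')=h^{-1}\exp\{-c_2|\operatorname{dir}(x)^\top\operatorname{dir}(x')|/h\}.$$

For traceless $Z$, put $Z_k=Z$ on rows and $Z_k=-Z^\top$ on columns. Define $(\mathcal GZ)_k=P_kZ_kx_k$. The law of large numbers gives $c\preceq\mathcal G^*\mathcal G\preceq C$.

**Lemma 3 (Sampling).** Fix $h_*\le h\le h'\le1$. Let $K_{ij}$ be a fixed function of $(x_i,x_j,\Omega_{ij},Y_{ij})$, with values in matrices of bounded size. Suppose $\|K_{ij}\|\le C\{\Omega_{ij}\omega_{ij}/(ph)+\beta_h+\beta_{h'}\}$, and let $\bar K(x,x')$ be its conditional mean. With probability at least $1-N^{-\varepsilon/5}$:

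(a) Every row and column average of $K$ is within $C\sqrt{L/(dh)}$ of the corresponding integral of $\bar K$.

(b) The ordered squared singular values of $K/\sqrt{nq}$ and of the integral operator $\bar K$ differ by at most $N^{-\varepsilon/4}$.

**Lemma 4 (Local geometry).** There is a constant integer $J$, and for each small $\delta$ there is $h_0\le\delta^2$, such that the following hold with probability at least $1-N^{-c}$.

(a) For all scales in $[h_*,1]$, $\mathcal A_h1\le C$ and $\|\mathcal A_{h_1}\cdots\mathcal A_{h_J}z\|_\infty\le C\|z\|_2$.

(b) For all $h\in[h_*,h_0]$ and $\rho\in\mathcal P$, with $\theta=(\lambda h)^{-2}$,
$$\|\nabla_a\mathcal E(0,\rho)\|_\infty\le\delta^2,\qquad\|\nabla_\rho\mathcal E(0,\rho)-\gamma\nabla G_\theta(\rho)\|_\infty\le\delta^2.$$

(c) At these points, the Hessian $H$ satisfies $\|H_{a\rho}\|_{2\to2}\le\delta^2$. The diagonal vertex blocks of $H_{aa}$ and $H_{\rho\rho}$ are at least $c$, and
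$$\langle a,H_{aa}a\rangle\ge c\min_Z\|a-\mathcal GZ\|_2^2-\delta^2\|a\|_2^2,\qquad\langle\varphi,H_{\rho\rho}\varphi\rangle\ge c\min_s\|\varphi-s\mathbf e\|_2^2.$$

We record two consequences.

*Taylor bounds.* Within $\ell_\infty$-distance $1$ of these points, (3) shows that each entry's loss and its first three coordinate derivatives are bounded by $C\omega_{kl}$. The off-diagonal part of the Hessian is therefore dominated by $C\mathcal A_h$. By (a) and Schur's test, the Hessian is bounded on $\ell_2$ and $\ell_\infty$. In either operator norm, it is $C$-Lipschitz with respect to $\ell_\infty$ changes of the coordinates.

*Completing the curvature.* If $c\preceq D\preceq C$ and $\delta$ is small, then
$$H_{aa}+D\mathcal G\mathcal G^*D\succeq c,\qquad H_{\rho\rho}+D\mathbf e\otimes D\mathbf e\succeq c.\tag{7}$$
Indeed, write $a=a_1+\mathcal GZ$ orthogonally. Then $\mathcal G^*Da=\mathcal G^*D\mathcal GZ+O(\|a_1\|_2)$, so $\|Z\|\le C\|\mathcal G^*Da\|+C\|a_1\|_2$. The second bound has the same proof.

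### A.2 Proof of Theorem 1 and the Annealing Part of Theorem 2

Choose $\delta$ small, then $S_0=1/h_0$ and $\delta_0=\delta^2/S_0$. Solve (4) from $y=e^{2\rho_0}\|A_xx\|^2$ and $\theta=S_0^2/\lambda^2$. Evaluate the solution at $\tau_t=\int_0^t\gamma\eta S_s^{-2}ds$, and call it $(y^\circ,\rho^\circ,A^\circ)$. Then $\theta=S_t^2/\lambda^2$.

At time $t$ we use (2) with $h=1/S_t$. Define $D_k$ on $x_k^\perp$ by
$$D_k^{-1}=e^{-2\rho^\circ_k}P_k(A_k^{\circ\top}A_k^\circ)^{-1}P_k.$$
Start with the alignment in Assumption 2, and update it by
$$A^+=Ae^{\eta hZ},\qquad Z=\mathcal G^*Da.$$
Here a plus sign denotes the next time. This feedback version of the benign regularizer in [4] changes only the coordinates.

Write $A=Qe^MA^\circ$, with $Q$ orthogonal and $M$ symmetric and traceless. Put $\tilde y=y-y^\circ$ and $\tilde\rho=\rho-\rho^\circ$. We prove by induction that
$$\|a\|_\infty\vee\|\tilde y\|_\infty\vee\|M\|\le\delta.\tag{8}$$
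Together with Lemma 2(a), this implies (5). The statement about signs then follows from (3).

Initially, $a$ and $\tilde y$ are $O(\delta^2)$. Balance makes the gradient of the inner problem defining $\Phi$ equal to $O(\delta^2)$ at $A$. That problem is geodesically strongly convex on bounded sets (Section C.3), so $M=O(\delta^2)$.

Suppose (8) holds up to time $t$. Then $\|\tilde\rho\|_\infty\le C\delta$. Remainders below are uniform over vertices.

*Step 1: one-step expansions.* Define
$$g_k=\sum_l\frac{\Omega_{kl}}{ph\,n_l}\{\sigma(u_k^\top u_l)-Y_{kl}\}e^{\rho_k+\rho_l}(x_l+ha_l).$$
Then $P_kg_k=(\nabla_a\mathcal E)_k=O(\delta)$ and $x_k^\top g_k=O(h)$. The update is exactly
$$A_k^{-1}u_k^+=\sqrt Se^{\rho_k}\{x_k+ha_k-\eta he^{-2\rho_k}(A_k^\top A_k)^{-1}g_k\}.$$
Multiply by $e^{-\eta hZ_k}$ and read off the new tangential coordinate. The radial factor changes by $1+O(\eta h\delta)$, and $h/h^+=1+O(\eta h^2)$. Lemma 4(b), the Taylor bounds and $h\le\delta^2$ give
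$$a^+=a-\eta D^{-1}\{(H_{aa}+D\mathcal G\mathcal G^*D)a+H_{a\rho}\tilde\rho\}+O(\eta\delta^2).\tag{9}$$

For the lengths,
$$\|u_k^+\|^2=\|u_k\|^2-2\eta h(\nabla_\rho\mathcal E)_k+O(\eta^2h\delta^2),\qquad \frac{S^+}S=1+2\gamma\eta h^2(1-\theta)+O(\eta^2h^4).$$
Subtracting the increment of (4), whose vector field is Lipschitz on the relevant bounded set, gives
$$\tilde y^+=\tilde y-2\eta h^2\{\gamma(1-\theta)\tilde y+H_{\rho\rho}\tilde\rho+H_{\rho a}a+O(\delta^2)\}.\tag{10}$$

*Step 2: descent and balance.* The segment from $W$ to $W^+$ stays within $O(\delta)$ of the reference point in coordinates. Along it, $\|u_k\|^2\le CS$, and both the residual and the curvature of an entry are at most $C\omega_{kl}$. Hence $\|\nabla^2F\|\le C(Sh+h)\le C$. For small $\eta_0$,
$$F^+\le F-\tfrac\eta2\|\nabla F\|_2^2.\tag{11}$$

The imbalance $\sum_k\mathbf e_kn_k^{-1}u_ku_k^\top$ changes by at most $\eta^2\|\nabla F\|_2^2$ per step, because the linear terms cancel. By (11), it stays below $2\eta F(W^0)\le C$. Divide it by $S$ and put $w_k=\operatorname{dir}(A_k^\circ x_k)$. We obtain
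$$\sum_k\mathbf e_kn_k^{-1}y_k\operatorname{dir}(e^{\mathbf e_kM}w_k)^{\otimes2}=O(\delta^2).\tag{12}$$

At $(y,M)=(y^\circ,0)$, the traceless part of the left side is $o(1)$, by the definition of $A^\circ$. Let $\mathcal Q\tilde y$ be the traceless part of $\sum_k\mathbf e_kn_k^{-1}\tilde y_kw_kw_k^\top$. Let $\mathcal J\succeq c$ be the Hessian of the inner problem at $A^\circ$, given in (15). Expanding (12) gives $\mathcal Q\tilde y+\mathcal JM=O(\delta^2)$. Also,
$$\tilde\rho_k=\tilde y_k/(2y_k^\circ)-\mathbf e_kw_k^\top Mw_k+O(\delta^2).$$
With $\mathcal M=\operatorname{diag}\{1/(2y^\circ)\}+\mathcal Q^*\mathcal J^{-1}\mathcal Q$, it follows that
$$\|M\|\le C(\|\tilde y\|_2+\delta^2),\qquad\tilde\rho=\mathcal M\tilde y+O(\delta^2).\tag{13}$$

The trace of (12) gives $\langle\mathbf e,y\rangle=O(\delta^2)$. Under (4), $\int\mathbf ey^\circ$ starts at $O(\delta^2)$ and does not grow in absolute value, since $\int\mathbf e\nabla G_\theta=0$. Thus $\langle\mathbf e,\tilde y\rangle=O(\delta^2)$.

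*Step 3: $\ell_2$ bounds.* By (7), the linear map acting on $a$ in (9) contracts the norm $\langle a,Da\rangle^{1/2}$ by $1-c\eta$. The forcing has $\ell_2$-norm $O(\eta\delta^2)$, and $D$ changes by $O(\eta h^2)$ per step. Therefore $\|a\|_2\le C\delta^2$ through time $t+1$.

In (10), substitute (13). We may also replace $H_{\rho\rho}$ by $H_{\rho\rho}+\mathcal M^{-1}\mathbf e\otimes\mathcal M^{-1}\mathbf e$, because $\langle\mathbf e,\tilde y\rangle=O(\delta^2)$. Note that $c\preceq\mathcal M\preceq C$ and $\|\dot{\mathcal M}\|\le C\|\dot y^\circ\|_\infty$. By (7), the quantity $R=\langle\tilde y,\mathcal M\tilde y\rangle^{1/2}$ satisfies
$$R^+\le\exp\Big\{\int_{\tau}^{\tau^+}(-c+C\|\dot y^\circ\|_\infty)\Big\}R+C\delta^2(\tau^+-\tau).$$
Lemma 2(b), with $\kappa=c/(2C)$, gives $\|\tilde y\|_2\le C\delta^2$ through time $t+1$.

*Step 4: $\ell_\infty$ bounds.* Put $\Delta=|a|+|\tilde y|$. Separate the diagonal blocks in (9) and (10), and use Step 3 for the finite-rank terms. This gives
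$$\|a_k^+\|_{D_k^+}\le(1-c\eta)\|a_k\|_{D_k}+C\eta\{(\mathcal A_h\Delta)_k+\delta^2\},$$
$$|\tilde y_k^+|\le(1-c\eta h^2)|\tilde y_k|+C\eta h^2\{(\mathcal A_h\Delta)_k+\delta^2\}.$$
Consequently, for every $t'\le t+1$,
$$\Delta^{t'}\le C\delta^2+C\sum_{s<t'}\pi_{t's}\mathcal A_{1/S_s}\Delta^s$$
entrywise, where the scalar weights $\pi_{t's}\ge0$ sum to at most one. Substitute this inequality into itself $J$ times. Lemma 4(a) and Step 3 give $\|\Delta^{t+1}\|_\infty\le C\delta^2$.

Finally, $M$ changes by $O(\eta h)$ in one step, so the derivation of (13) is valid at time $t+1$. It gives $\|M^+\|\le C\delta^2$. Choosing $\delta\le1/C$ closes the induction. ∎

### A.3 Proof of the Contraction Part of Theorem 2

Now (8) and (11) hold for all $t$. Since $\int_0^{\tau_t}\theta=\gamma\eta t/\lambda^2$, Lemma 2(c) applies with $\kappa=\delta$ for $t\ge t_1=C_\delta\lambda^2/\eta$. Absorb the multiple of $\mathbf e$ into the alignment, and use (2) with $S=\lambda$. The coordinates $b=(a,\rho)$ then satisfy $\|b\|_\infty\le C\delta$, the alignment and its inverse are bounded, and the truth is $b=0$.

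*Step 1: alignment.* Replacing $A$ by $Ae^{hZ}$, with $\|Z\|\le C\delta$, replaces $a$ by $a-\mathcal GZ+O(h\delta^2)$. Brouwer's theorem gives such a $Z$ for which the new $a$ satisfies $\mathcal G^*a=0$. Rescaling $A$ gives $\langle\mathbf e,\rho\rangle=0$. Call the resulting coordinates $b^t$.

By Lemma 4(c) and the Taylor bounds, $\mathcal E$ is $c$-strongly convex on the intersection of this linear subspace with the box $\|b\|_\infty\le C\delta$.

*Step 2: linear convergence.* By (11), $\nabla F(W^t)\to0$. The chain rule gives $\|\nabla\mathcal E\|_2\le C\lambda^{3/2}\|\nabla F\|_2$. Hence a limit point $\hat b$ of $(b^t)$ is stationary, and minimizes $\mathcal E$ on the intersection above. Strong convexity gives
$$\mathcal E(b^t)-\mathcal E(\hat b)\le C\lambda^3\|\nabla F(W^t)\|_2^2.$$
Since $\mathcal E=\lambda F$, (11) contracts this gap by $1-c\eta/\lambda^2$ per step. Thus
$$\|b^t-\hat b\|_\infty\le C\sqrt N(1-c\eta/\lambda^2)^{t-t_1}.$$
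By (11) the step lengths are summable, so $W^t$ converges. Its limit is a local minimizer, because every nearby point can be aligned as in Step 1.

*Step 3: statistical error.* The score at the truth has conditional mean zero. Lemma 3(a) gives $\|\nabla\mathcal E(0)\|_\infty\le C\zeta$, where $\zeta=\sqrt{\lambda L/d}$. Strong convexity then gives $\|\hat b\|_2\le C\zeta$.

Expand $\nabla\mathcal E(\hat b)=0$ along the segment from $0$, and invert the diagonal vertex blocks. This gives $|\hat b|\le C\zeta+C\mathcal A_h|\hat b|$. Iterating $J$ times yields $\|\hat b\|_\infty\le C\zeta$. Now (6) follows from (2) and (3). ∎

## B Proof of Examples and the Lower Bound

Write $w_k=\operatorname{dir}(x_k)$. We use the facts collected in Section C.1.

### B.1 Proof of Example 1

By the Gegenbauer differential equation, the kernel $\operatorname{sign}(w^\top w')$ has eigenvalue $2f_r(0)P_\ell'(0)/\{\ell(\ell+r-2)\}$ in odd degree $\ell$, and zero in even degree. Formula (14) gives $|P_\ell'(0)|\le\ell$, with equality for $\ell=1$. The linear functions therefore form the leading eigenspace, with a gap. The kernel $\tanh(\lambda w^\top w'/2)$ differs by $O(1/\lambda)$ in operator norm, so the same holds for large $\lambda$. Call its leading eigenvalue $\chi$.

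Let $(Tz)_k=\sum_l(pn_l)^{-1}\Omega_{kl}(2Y_{kl}-1)z_l$. By Lemma 3, the top $r$ eigenvalues of $T$ are $\chi+o(1)$ and are separated from the rest. Also $\|Tw-\chi w\|_\infty=o(1)$.

After a common rotation, the array $\hat w=W^0/\sqrt{S_0}$ therefore satisfies $\|\hat w-w\|_2=o(1)$ and $T\hat w=\hat w\Lambda$, with $\Lambda=\chi I+o(1)$. It follows that $|\hat w-w|\le C\mathcal A_1|\hat w-w|+o(1)$. Iterating with Lemma 4(a) gives $\|\hat w-w\|_\infty=o(1)$. Balance holds by construction. ∎

### B.2 Proof of Example 2

Let $\mathcal D$ be the class of spherical laws with density in $[1/B_1,B_1]$, where $B_1$ is the known bound. Fix a small $\kappa$. Randomize so that $\Omega$ is the union of two independent masks $\Omega^1,\Omega^2$ of rate $p'\ge p/2$.

*Step 1: a finite list.* Put $T=\Omega^1\circ(2Y-1)/p'$ and $\Sigma_{ij}=\operatorname{sign}(w_i^\top w_j)$. For large $\lambda$, Lemma 3 gives $\|T-\Sigma\|\le\kappa\sqrt{nq}$. With $m=\lceil\kappa^{-2}\rceil$, the $(m+1)$st singular value of $T$ is at most $2\kappa\sqrt{nq}$.

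Since $\int\operatorname{sign}(w^\top w')w'dw'$ is a positive multiple of $w$, reweighting by the inverse density gives $w_i=q^{-1}\sum_j\Sigma_{ij}z_j+o(1)$ for bounded vectors $z_j$. Hence $(w_i)$ is within $C\kappa$ in $\ell_2$ of the $mr$-dimensional space of arrays spanned by the top $m$ left singular vectors. Take a $\kappa$-net of its unit ball and normalize each vector. Do the same for columns. One resulting pair is within $C\kappa$ of the truth.

Keep any pair $\hat w$ passing two tests. Its empirical laws must be within Wasserstein distance $C\kappa$ of a fixed finite $\kappa$-net of $\mathcal D$, and
$$(nq)^{-1}\sum_{ij}\big(|\hat w_i^\top\hat w_j|-T_{ij}\hat w_i^\top\hat w_j\big)\le C\kappa.$$
Replacing $T$ by $\Sigma$ changes this sum by at most $\kappa$. Thus the accurate pair passes. For every passing pair, the negative part of $(w_i^\top w_j)(\hat w_i^\top\hat w_j)$ has average at most $C\kappa$.

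*Step 2: identification.* Let $\kappa\to0$ and $N\to\infty$, and take weak limits $\pi,\pi'$ of the two joint empirical laws of $(w_k,\hat w_k)$. All four marginals belong to $\mathcal D$, and $(w^\top w')(\hat w^\top\hat w')\ge0$ on the product of the supports.

If $(w,\hat w_1)$ and $(w,\hat w_2)$ both lie in the support of $\pi$, then $\hat w_1,\hat w_2$ give the same sign to almost every $\hat w'$. Hence $\hat w_1=\hat w_2$. By symmetry and compactness, both supports are graphs of homeomorphisms. By continuity, these preserve orthogonality in both directions.

By (F3), they are $\operatorname{dir}(A\,\cdot)$ and $\operatorname{dir}(A^{-\top}\cdot)$. The Jacobian $|\det A|/\|Aw\|^r$ lies in $[B_1^{-2},B_1^2]$, so $A$ has condition number at most $B_1^{4/r}$. Thus, for any $\kappa'>0$, a small enough $\kappa$ gives average error at most $\kappa'$ relative to such an $A$.

*Step 3: all vertices.* For each $k$, choose $\tilde w_k$ from a $\kappa'$-net to minimize the number of disagreements between $\operatorname{sign}(\tilde w_k^\top\hat w_l)$ and $2Y_{kl}-1$ on $\Omega^2$. Conditionally on everything except $\Omega^2$, Bernstein's inequality replaces these counts by full averages, up to $o(1)$.

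Uniform convergence over bands and wedges shows that each full average is within $C(\sqrt{\kappa'}+1/\lambda)+o(1)$ of the probability that $\tilde w_k$ and $A_kx_k$ give different signs to $A_lx_l$. That probability is comparable to their angle. Hence every $\tilde w_k$ has error at most $C(\sqrt{\kappa'}+1/\lambda)$.

The two second-moment matrices of $\tilde w$ have eigenvalues in $[c,1]$. Balance them by a change of basis, which is therefore bounded, and multiply by $\sqrt{S_0}$. Assumption 2 holds with $\rho_0=-\log\|A_xx\|$ plus a bounded multiple of $\mathbf e$. The bound $B$ is independent of $\kappa'$, so any required $\delta_0$ can be reached. ∎

### B.3 Proof of Proposition 1

Assume $n\ge q$, and reveal the column vectors. With high probability they contain $r+1$ directions in uniformly general position. Two alignments that fit these within $s$ differ by a positive multiple of $I+O(s)$. An estimator with $\operatorname{dist}_\infty<s$ therefore recovers every row within $Cs$.

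Put $s_0=c_0\sqrt{L/(\lambda d)}$ in the first case and $s_0=c_0/d$ in the second. Fix a rotation $Q$ with $\|Q-I\|=s_0$. It moves at least three quarters of the sphere by $cs_0$ or more.

Let $H_j(w)$ be one minus the Hellinger affinity between the responses of $w$ and $Qw$ to column $j$. Always $\mathbb EH_j\le Cs_0$. If $\lambda s_0\le1$, then $H_j\le C\lambda^2s_0^2e^{-\lambda|w^\top w_j|}$, so $\mathbb EH_j\le C\lambda s_0^2$.

Take $c_0$ small. By Markov's inequality, with probability at least $0.9$ over the columns, the following holds for three quarters of all $w$. In the first case, $p\sum_jH_j\le L/16$ and every $H_j\le1/2$. In the second, $p\sum_jH_j\le1/2$. In both cases, the affinity $\prod_j(1-pH_j)$ is at least $N^{-1/8}$.

Le Cam's inequality shows that the Bayes probability of an error of size $cs_0$ in one row is at least $N^{-1/4}/8$. Given the columns, the rows are independent experiments. All succeed with probability at most $(1-N^{-1/4}/8)^n=o(1)$. ∎

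## C Proof of Technical Lemmas

### C.1 Averages over Great Spheres

Let $\mathcal S_s$ average a function over $\{w':w^\top w'=s\}$, and let $f_r$ be the density of $w^\top w'$. By the Funk–Hecke and Laplace formulas [9], its eigenvalue on harmonics of degree $\ell$ is
$$P_\ell(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,Z_1\big)^\ell,\tag{14}$$
where $Z_1$ is a coordinate of a uniform point on $\mathbb S^{r-2}$. For $r\ge3$ and $|s|\le1/2$, this gives $|P_\ell|\le C\ell^{-1/2}$ and $|P_\ell'|\le C\ell$. Thus $\mathcal S_0$ is compact and $\|\mathcal S_s-\mathcal S_0\|\le C|s|^{1/3}$.

Let $\mathcal F$ be the operator on $L^2(\mathcal X)$ that integrates over the opposite side against $\delta(x^\top x')$. It is a weighted version of $\mathcal S_0$. In particular, it is compact, preserves bounded equicontinuous families, and satisfies $c\le\mathcal F1\le C$.

**(F1)** If $|\phi(\xi)|\le Ce^{-c|\xi|}$, the kernel $h^{-1}\phi(w^\top w'/h)$ defines the operator $\int\phi(\xi)f_r(h\xi)\mathcal S_{h\xi}\,d\xi$. This is within $Ch^{1/3}$ of $f_r(0)(\int\phi)\mathcal S_0$.

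Suppose $\phi$ also depends on $(x,x')$, with $e^{c|\xi|}\phi$ bounded and equicontinuous in $(x,x')$. Then the operator converges uniformly in norm to the compact operator with kernel $\delta(w^\top w')\int\phi\,d\xi$. To see this, freeze $(x,x')$ on finitely many small cells and bound the error by Schur's test. Row integrals converge uniformly too, by writing $w'=sw+\sqrt{1-s^2}w''$ with $w''\perp w$.

**(F2)** Any composition of six kernels $\beta_h$, at arbitrary scales, is bounded by a constant. Letting $h\to0$, it follows that $\mathcal F^6$ maps $L^1$ boundedly to $L^\infty$.

Indeed, representing a uniform point $v$ as a normalized Gaussian vector gives
$$\mathbb P(|w^\top v|\le s,\ |w'^\top v|\le s')\le Css'/\sin\angle(w,w').$$
A composition of two kernels is therefore at most $C/\sin\angle(w,w')$, which belongs to $L^{3/2}$. By Young's inequality, two such kernels compose into $L^3$. Hölder's inequality with the third finishes the argument.

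**(F3)** Let $r\ge3$, and let $\phi,\psi$ be homeomorphisms of the sphere such that $w\perp w'$ if and only if $\phi(w)\perp\psi(w')$. Then $\phi=\operatorname{dir}(A\,\cdot)$ and $\psi=\pm\operatorname{dir}(A^{-\top}\cdot)$ for some invertible $A$.

Indeed, $\phi$ permutes great hyperspheres and their intersections, so it induces a collineation of real projective space. By the fundamental theorem of projective geometry [1], every such collineation is induced by a linear map. Continuity makes the signs constant.

### C.2 Proof of Lemma 1

Each form is a uniformly positive multiplication operator plus a compact operator. It therefore has a finite-dimensional null space and a gap. It remains to identify the null spaces.

For the first form, divide $a(x)^\top x'+a(x')^\top x=0$ by $\|x\|\|x'\|$. This shows that $a(x)/\|x\|$ depends only on the direction, almost everywhere. The resulting pairs of spherical fields form a finite-dimensional rotation-invariant space, so they are smooth.

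The identity says that such a pair is tangent to the manifold $\{w\perp w'\}$. Its flows preserve orthogonality. By (F3), they come from a continuous one-parameter group $e^{sZ}$ with $Z$ traceless. The null fields are thus the tangential parts of $(Zx,-Z^\top x')$. All these fields are null, and they have dimension $r^2-1$.

A null function of the second form likewise depends only on direction. Since $|P_\ell(0)|<1$ for $\ell\ge1$, it is constant on each side, with opposite values. ∎

### C.3 Proof of Lemma 2

Along $A\mapsto e^{sM}A$, with $M$ symmetric and traceless, the inner problem defining $\Phi$ has second derivative
$$\langle M,\mathcal JM\rangle=2\int y\,\|(I-ww^\top)Mw\|^2>0,\qquad w=\operatorname{dir}(A_xx).\tag{15}$$
It is coercive because $\log|w_1|$ is integrable on the sphere. Hence $A(y)$ is unique and smooth, and (4) is locally well posed in $C(\mathcal X)$.

*Step 1: the alignment is bounded.* We have $\int\rho y=\Phi+\frac12\int y$. Convexity of $G_\theta$ gives
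$$\dot\Phi\le-2\{G_\theta(\rho)-G_\theta(0)\}-2(1-\theta)\Phi.\tag{16}$$
The expression in braces is at least $-(1-\theta)\Pi(1)$, where $\Pi(1)$ is the total mass. Thus $\Phi\le C$. Taking $A=I$ in the definition gives $\Phi\ge\int y-C$, so $\int y\le C$. By (16), the integral of $G_\theta$ over any unit time interval is bounded.

Put $\mathcal V=G_\theta+\frac12(1-\theta)\int y$. Since $\int\dot y=2\int y\dot\rho$,
$$\dot{\mathcal V}=-\frac12\int\dot y\dot\rho+\dot\theta\Big(\int e^zd\Pi-\frac12\int y\Big),\qquad\int\dot y\dot\rho\ge\int\frac{\dot y^2}{2y}.\tag{17}$$
Hence $\dot{\mathcal V}\le4\mathcal V$. Together with the bound on unit intervals, this gives $\mathcal V\le C$.

Jensen's inequality now gives $\int z\,d\Pi\ge-C$. In
$$z=\tfrac12\log y(x)+\tfrac12\log y(x')-\log\|Ax\|-\log\|A^{-\top}x'\|,$$
the positive parts of the first two terms have bounded integrals. Also, $\int\log\|Ax\|\,d\Pi\ge\Pi(1)\log\|A\|-C$, and similarly for $A^{-\top}$. Therefore $\|A^{\pm1}\|\le C$ and $\int|\log y|\le C$.

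In particular, $y\ge c$ on half the mass of each side. By compactness, the squared norm in (15) is at least $c\|M\|^2$ on three quarters of that mass. Hence $\mathcal J\succeq c$, and implicit differentiation gives $\|\dot A\|\le C\|\dot y\|_1$.

*Step 2: the lengths are bounded.* We now have $e^z\asymp\sqrt{y(x)y(x')}$. Suppose $K^{-1}\le y\le K$ and $\theta\le1/2$. Where $y=K$, we have $\dot y\le C-K$. Where $y=K^{-1}$, we have $\dot y\ge c-C\theta-2/K$. A large constant $K$ is therefore a barrier while $\theta\le\theta_0$, for a small constant $\theta_0$.

Once $\theta\ge\theta_0$, use the variable $\sqrt\theta\,y$ and the time $ds=\theta\,d\tau$. These satisfy (4) with $\theta\equiv1$, so it suffices to treat that case. Put $g=G_1(\rho)-G_1(0)\ge0$. By (16) and (17),
$$\int_0^\infty g\,ds\le C,\qquad-\dot g\ge\frac14\int\frac{\dot y^2}y\ge c\|\dot A\|^2.$$
Integration by parts gives $\int(1+s)\|\dot A\|^2ds\le C$.

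At a point where $|\rho|$ is maximal, $\rho(x)+\rho(x')$ has the sign of $\rho(x)$ or vanishes, so $\dot y$ has the opposite sign or vanishes. Thus $\|\rho\|_\infty$ grows at rate at most $C\|\dot A\|$. Cauchy–Schwarz gives
$$\|\rho(s)\|_\infty\le C+C\sqrt{\log(1+s)},$$
and hence $\|y\|_\infty\le C\sqrt{1+s}$.

By Lemma 1, $G_1$ is strongly convex modulo $\mathbf e$, so $g\le C\|\nabla G_1\|_2^2$. It follows that $-\dot g\ge cg/\sqrt{1+s}$ and $g\le Ce^{-c\sqrt s}$. Integrating by parts again gives $\int(1+s)^2\|\dot A\|^2ds\le C$. Therefore $\int\|\dot A\|ds\le C$ and $\|\rho\|_\infty\le C$. These a priori bounds also give global existence.

*Step 3: equicontinuity.* With $F_\pm=\mathcal F(e^{\pm\rho})$, the equation reads
$$\dot y=2e^{-\rho}F_--2\theta e^\rho F_+-2(1-\theta)y.$$
With $F_\pm$ and $A$ held fixed, the right side has derivative at most $-c$ in $y(x)$.

For a rotation $Q$, put $\Delta(x)=|y(Qx)-y(x)|$. Uniformly as $Q\to I$,
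$$\dot\Delta\le-c\Delta+C\sum_\pm|F_\pm\circ Q-F_\pm|+o(1).$$
The sum is $o(1)$ in $L^2$ by compactness of $\mathcal F$, so $\sup_\tau\|\Delta\|_2=o(1)$. Pointwise, the sum is at most $C\mathcal F\Delta+o(1)$. Integrate in time, substitute the resulting inequality into itself six times, and use (F2). This gives $\sup_\tau\|\Delta\|_\infty=o(1)$.

Continuity in the length follows from the same damping and $F_\pm(sx)=F_\pm(x)/s$. This proves (a).

*Step 4: long-time behavior.* Equation (17) now gives $\dot{\mathcal V}\le-c\|\dot y\|_2^2+C\dot\theta$, so $\int_0^\infty\|\dot y\|_2^2\le C$. The functions $\dot y$ are bounded and equicontinuous. Thus $\|\dot y\|_\infty>\kappa$ forces $\|\dot y\|_2\ge c_\kappa$, which proves (b).

Part (c) follows from the decay of $g$, Lemma 1, equicontinuity, and $1-\theta\le\exp(-4\int_0^\tau\theta)$. ∎

### C.4 Proof of Lemma 3

Since $\lambda h\ge1$, a response disagrees with the true sign with probability at most $e^{-|\xi|}$. Hence $\mathbb E[\|K_{ij}\|^m\mid x_i]\le C^mm!(ph)^{1-m}$, and likewise given $x_j$. Bernstein's inequality proves (a), with any fixed polynomial failure probability.

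With the same probability, all row and column averages of $\|K_{ij}\|$ are bounded, and $\max\|K_{ij}\|\le CL/(ph)$. On the exceptional event, all entries are polynomially bounded.

For (b), we use Rudelson's inequality [13, 14]. For independent vectors $z_1,\dots,z_m$ in a Hilbert space, with $m\ge2$,
$$\mathbb E\Big\|\sum_i(z_i^{\otimes2}-\mathbb Ez_i^{\otimes2})\Big\|\le C\Big\{\log m\cdot\mathbb E\max_i\|z_i\|^2\cdot\mathbb E\Big\|\sum_iz_i^{\otimes2}\Big\|\Big\}^{1/2}.$$

Put $T=K/\sqrt{nq}$. Condition on the column vectors and apply the inequality to the rows of $T$, treating each coordinate of a block separately. We have $\mathbb E\max\|z_i\|^2\le CLN^{-\varepsilon}$, and $\mathbb E\|T\|^2\le C$ by Schur's test. Thus $T^\top T$ is within $CLN^{-\varepsilon/2}$ of its conditional mean, in expected norm.

Up to a block diagonal term of size $C/(dh)$, that mean is the Gram matrix of the functions $q^{-1/2}\bar K(\cdot,x_j)$. Its nonzero eigenvalues are those of the sum of their tensor squares. A second application shows that this sum is within $CLN^{-\varepsilon/2}$ of $\bar K\bar K^*$, in expected norm. Weyl's and Markov's inequalities finish the proof. ∎

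### C.5 Proof of Lemma 4

Changing $\log h$ and $\rho$ by a small $\kappa$ changes the entrywise derivatives by at most $C\kappa\omega$. Also, $\mathcal A_h\le C\mathcal A_{h'}$ entrywise when $h\le h'\le2h$. It therefore suffices to apply Lemma 3 at $O(L)$ scales and on a finite net of $\mathcal P$.

*Part (a).* Lemma 3(a) gives $\mathcal A_h1\le C$. Put $\varepsilon'=\varepsilon/(4r)$ and $h'=h\vee N^{-\varepsilon'}$. Entrywise, $\mathcal A_h\le\mathcal B_h+\mathcal R_h$, where $\mathcal B_h$ has kernel $C\beta_{h'}$ and $\mathcal R_h$ has kernel
$$\frac{\Omega\omega}{ph}-\mathbb E\Big[\frac{\Omega\omega}{ph}\,\Big|\,x,x'\Big]+C(\beta_h-\beta_{h'}).$$
Both operators are bounded on $\ell_2$ and $\ell_\infty$. By (F1) and Lemma 3(b), $\|\mathcal R_h\|_{2\to2}\le N^{-\varepsilon'/4}$.

By uniform convergence over caps, every cap of radius $N^{-\varepsilon'}$ has empirical mass at most $C$ times its uniform measure. The kernels $\beta_{h'}$ vary by a bounded factor on such caps. Empirical compositions of six of them are therefore at most a constant times the population compositions. By (F2), any six consecutive factors $\mathcal B$ map $\ell_2$ boundedly to $\ell_\infty$.

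Take $m=\lceil2/\varepsilon'\rceil$ and $J=7m$, and expand a product of $J$ factors $\mathcal B+\mathcal R$. A term with at least $m$ factors $\mathcal R$ has $\ell_2$ operator norm at most $CN^{-1/2}$. This suffices, since $\|\cdot\|_\infty\le\sqrt N\|\cdot\|_2$. Every other term contains six consecutive factors $\mathcal B$. This proves (a).

*Part (b).* At $(0,\rho)$, put $E=e^{\rho(x)+\rho(x')}$. The conditional mean residual is $\psi(\xi)=\sigma(E\xi)-\sigma(\lambda h\xi)$, which is odd. Direct integration gives
$$\int\psi\,d\xi=0,\qquad\int E\xi\psi\,d\xi=\gamma(\theta E-E^{-1}).$$
Now (F1) and Lemma 3(a) prove (b), for small $h_0$ and large $N$.

*Part (c).* The mixed Hessian has the odd weight $\psi+E\xi\sigma'(E\xi)$, so its limit in (F1) is zero. Lemma 3 gives $\|H_{a\rho}\|_{2\to2}\le\delta^2$. Using $\int\sigma'=1$ and $\int\xi^2\sigma'=2\gamma$, the other two blocks have the limiting forms
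$$\int E\{a(x)^\top x'+a(x')^\top x\}^2d\Pi,\qquad\gamma\int(E^{-1}+\theta E)\{\varphi(x)+\varphi(x')\}^2d\Pi.$$
Their diagonal parts are uniformly positive, and Lemma 3(a) transfers this to the sample.

Conjugate each limiting form by the inverse square root of its diagonal part. The weights are bounded above and below. By Lemma 1, the off-diagonal parts then have at most $r^2-1$ singular values and one singular value, respectively, above $1-c$. By (F1) and Lemma 3(b), the same holds in the sample with a smaller $c$. Thus $H_{aa}$ has at most $r^2-1$ eigenvalues below a positive constant, and $H_{\rho\rho}$ has at most one.

Finally, $H_{\rho\rho}\mathbf e=0$ exactly. If $a=\mathcal GZ$, then $a_k^\top x_l+a_l^\top x_k=O(h|\xi_{kl}|\,\|Z\|)$, so $\|H_{aa}\mathcal GZ\|_2\le Ch\|Z\|$. The range of $\mathcal G$ has dimension $r^2-1$. It is therefore within angle $Ch$ of the low eigenspace, whose eigenvalues are $O(h)$. Decreasing $h_0$ proves (c). ∎
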